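\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theitheorem}{\Alph{itheorem}}

\newcommand{\ind}{\mathrm{ind}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\title{The performance of the batch learning algorithm without independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rivin estimated the convergence speed of the \emph{batch learning
algorithm} for $n$ independent concepts with random overlaps. We remove
the independence hypothesis. For any overlaps, correlations delay
learning with confidence $1-\Delta\geq 1/2$ by at most
$O(1+\Delta\log n)$ words, and this order is optimal. For a class of
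random overlaps containing Rivin's, the delay is bounded in probability.
We compute it, find the limit laws of the fastest and slowest learning
times, and determine which correlations leave the leading term
unchanged. We also correct Rivin's estimates and his comparison with
learning with full memory.
\end{abstract}
\maketitle

\section*{Introduction}
Models of language acquisition lead to the question of how many words a
student must hear in order to tell the intended concept from $n$ rivals.
Komarova and Rivin \cite{kr1,kr2} studied this for the \emph{memoryless
learner} and for \emph{learning with full memory}, and Rivin \cite{batch}
for the \emph{batch learner}. The speed of the first two depends only on
the \emph{overlaps} $p_1\geq\dots\geq p_n$, where $p_i$ is the chance
that a word fits the $i$-th rival. The speed of the batch learner depends
also on the joint law of these $n$ events, and the detailed analysis in
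\cite{batch} assumes that they are independent. That assumption is hard
to justify for real concepts. We show that it describes, to within a few
words, the worst that can happen.

Let $N_\Delta$ be the number of words after which the batch learner has
succeeded with probability at least $1-\Delta$. For given overlaps, let
$N_\Delta^\ind$ be its value for independent concepts, and let
$N_\Delta^-$ and $N_\Delta^+$ be its least and greatest values over all
joint laws. Here is our main result; it should be compared with Theorem
\ref{prev} below.

\begin{itheorem}\label{main}
Let $0<\Delta<1$ and $\lambda=-\log(1-\Delta)$.
\begin{itemize}
\item For every $n$, all overlaps in $(0,1)$, and every joint law,
$$\left\lceil\frac{\log\Delta}{\log p_1}\right\rceil\leq N_\Delta\leq
N_\Delta^\ind+\left\lceil\frac{1+\lambda\log n}{2(1-\Delta)}\right\rceil.$$
The left side equals $N_\Delta^-$. For every $n$ there are examples with
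$N_\Delta-N_\Delta^\ind\geq\frac{n-1}{2n}\lambda\log\frac n\lambda$.

\item Let the overlaps be an ordered sample of $n$ independent copies of
a variable $p\in(0,1)$, and put $H(x)=\PP(1-p\leq x)$. The ratios
$N_\Delta^+/N_\Delta^-$ are bounded in probability if and only if $H$ is
\emph{doubling}: $H(2x)\leq CH(x)$ for some $C$ and all $x>0$. In that
case the differences $N_\Delta^+-N_\Delta^\ind$ are bounded in
probability too.

\item Suppose further that $H$ is regularly varying at $0$ with index
$\alpha>0$, and put $1/b_n=\inf\{x:H(x)\geq1/n\}$. Let
$\xi_1<\xi_2<\cdots$ be a Poisson process on $(0,\infty)$ of intensity
$\alpha x^{\alpha-1}dx$, and let $\tau_\Delta$ solve
$\prod_j(1-e^{-\tau\xi_j})=1-\Delta$. Then, in distribution,
$$\frac1{b_n}\left(N_\Delta^-,\,N_\Delta^\ind,\,N_\Delta^+\right)
\longrightarrow
\left(\frac{|\log\Delta|}{\xi_1},\,\tau_\Delta,\,\tau_\Delta\right).$$
More precisely, let $t_\Delta$ solve $\prod_i(1-p_i^t)=1-\Delta$, and put
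$$g_i=\frac{t_\Delta|\log p_i|}{p_i^{-t_\Delta}-1},\qquad
D_n=\frac{\sum_{i<j}g_ig_j}{\sum_ig_i}.$$
Then $D_n$ converges in distribution to a positive finite variable, and
$$N_\Delta^\ind=\lceil t_\Delta\rceil,\qquad
N_\Delta^+=\lceil t_\Delta+D_n+o_{\PP}(1)\rceil.$$

\item Under the same hypothesis, a sequence of joint laws satisfies
$N_\Delta/N_\Delta^\ind\to1$ in probability if and only if
$b_nq_{ij}\to0$ in probability for each fixed $i<j$. Here $q_{ij}$ is the
chance that a word fits neither the $i$-th nor the $j$-th rival.
\end{itemize}
\end{itheorem}

For example, by the first item, at $99\%$ confidence no correlations can
cost more than \emph{one} word as long as $n\leq10^{42}$. The three cases
treated in \cite{batch} all have a density with $f(1-x)\sim cx^\beta$,
$\beta>-1$. They fall under the third item, with $\alpha=\beta+1$ and
$b_n\sim(cn/\alpha)^{1/\alpha}$.

The rest of this Introduction describes the algorithms. Section
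\ref{model} fixes the model and Section \ref{previous} reviews earlier
work. Section \ref{general} proves the first two items of Theorem
\ref{main}. Sections \ref{indep} and \ref{corr} prove the last two, and
Section \ref{compare} collects the results and compares the algorithms.

\subsection*{Memoryless Learning and Learning with Full Memory}
A teacher utters words which fit the concept $R_0$. Each word may also fit
some of $R_1,\dots,R_n$, and we say that it \emph{refutes} those which it
does not fit. In both algorithms the student holds one guess, and replaces
it by a uniformly random one when the current word refutes it. The student
with full memory chooses among the concepts not yet tried, while the
memoryless student may repeat himself. Either has succeeded once his guess
is $R_0$.

\subsection*{Batch Learning}
The batch learner checks every word against every concept. He succeeds at
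the first time $k_0$ by which each of $R_1,\dots,R_n$ has been refuted.

\section{The mathematical model}\label{model}
The words are independent and identically distributed. A \emph{joint law}
is the distribution of the set of indices refuted by one word. It may be
any probability measure on the subsets of $\{1,\dots,n\}$ under which $i$
is refuted with probability $q_i=1-p_i$. We always number the concepts so
that $1>p_1\geq\dots\geq p_n>0$. The probabilities that a word fits both
$R_i$ and $R_j$, and that it refutes both, are $p_{ij}$ and $q_{ij}$, so
that $p_{ij}=1-q_i-q_j+q_{ij}$.

Let $l_k(S)$ be the probability that $k$ words refute every concept with
index in $S$, and let $l_k=l_k(\{1,\dots,n\})$. Thus
$$N_\Delta=\min\{k:l_k\geq1-\Delta\}.$$
The expectation of $k_0$ is denoted by $T$. For independent concepts $l_k$
is the value at $t=k$ of
$$l_t^\ind=\prod_{i=1}^n(1-p_i^t),\qquad t>0,$$
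whence $N_\Delta^\ind=\lceil t_\Delta\rceil$. We shall use the
abbreviations
$$r_i=-\log p_i,\quad u_i=q_ip_i^{k-1},\quad g(y)=\frac y{e^y-1},\quad
h(a)=a\log\frac ea;$$
the value of $k$ in $u_i$ will be clear from the context. Note that
$g_i=g(t_\Delta r_i)$, and that
\begin{equation}\label{deriv}
\frac d{dt}\log l_t^\ind=\frac1t\sum_ig(tr_i).
\end{equation}

All these quantities are computed with the overlaps held fixed. When the
overlaps are random, $N_\Delta$ and $T$ are random variables, as in
\cite{batch}, and $\PP$ refers to this randomness. The joint law may then
be any measurable function of the overlaps and of auxiliary random
choices. (The minimum of $l_k$ over all joint laws exists by compactness
and is a semialgebraic function of the overlaps, so $N_\Delta^+$ is
measurable.) Regular variation of $H$ with index $\alpha$ means that $H>0$
on $(0,\infty)$ and $H(zx)/H(x)\to z^\alpha$ as $x\to0$, for each $z>0$.

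\section{Previous results}\label{previous}
The main theorem of \cite{batch} makes the following assertions. We shall
not use them.

\begin{theorem}[as asserted in \cite{batch}]\label{prev}
Let the concepts be independent, and let the overlaps have a density with
$f(1-x)=cx^\beta+O(x^{\beta+\delta})$, where $c,\delta>0$.
\begin{itemize}
\item If $\beta=0$, then $N_\Delta/((1-\Delta)^2n)$ lies between two
positive constants with probability tending to $1$.
\item If $\beta>0$, the same holds for
$N_\Delta/(|\log\Delta|\,n^{1/(1+\beta)})$.
\item If $-1<\beta<0$, the last ratio lies between $1/x$ and $x$ with
probability tending to $1$ as $x\to\infty$.
\end{itemize}
\end{theorem}

The powers of $n$ are right, but the first two items need correction; see
Remark \ref{correction}. Without independence, \cite{batch} determines the
order of $T$ only for $\beta<0$. It places $T$ between the orders $n$ and
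$n\log n$ for $\beta=0$, and between $n^{1/(1+\beta)}$ and $n$ for
$\beta>0$. For independent concepts and $\beta>0$, the asymptotics of the
average of $T$ over the overlaps are found in \cite{zeta}.

The batch learner is also the ideal cross-situational learner of Blythe,
Smith and Smith \cite{bss}. They treat independent and nested concepts,
give the approximation $N_\Delta\approx\log\Delta/\log p_1$ for small
$\Delta$, and find numerically that certain other correlations have little
effect.

In probability, $k_0$ is the completion time of a coupon collector who
receives random sets of coupons. Adler and Ross \cite{ar} bound its mean,
and Falgas-Ravry, Larsson and Markstr\"om \cite{flm} give criteria for its
concentration. Extremal problems in which the size of the sets is
prescribed, instead of the marginals, are studied in \cite{bs,zs}. For
single coupons, Holst \cite{holst} obtains extreme value laws after
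averaging over random weights, and infinite products like the one in
Theorem \ref{main} occur in the work of Doumas and Papanicolaou \cite{dp}
on deterministic weights. The limit law for independent concepts is close
in spirit to these two papers, and its proof is standard. Our main
contribution is the treatment of arbitrary joint laws.

One classical fact suggests what to expect. If the number of words is
Poisson with mean $t$, then the numbers of words of the various types are
independent, and Harris's inequality \cite{harris} bounds the probability
of success below by $\prod_i(1-e^{-tq_i})$. However, such a number
fluctuates by $\sqrt t$, and we want to count single words. Lemma
\ref{key} is a substitute for Harris's inequality when the number of words
is fixed.

\section{General bounds on the batch learner algorithm}\label{general}
We start with the fastest joint law. The two inequalities below are from
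\cite{batch}, and the nested example appears in \cite{bss}.

\begin{lemma}\label{easy}
For every joint law, $p_1^k\leq1-l_k\leq\sum_ip_i^k$. Moreover
$N_\Delta^-=\lceil|\log\Delta|/r_1\rceil$, and every integer from
$N_\Delta^-$ to $N_\Delta^+$ is the value of $N_\Delta$ for some joint
law.
\end{lemma}
\begin{proof}
The concept $R_i$ survives $k$ words with probability $p_i^k$, which gives
the inequalities. In the \emph{nested} law a word is a uniform point
$U\in[0,1]$, refuting $R_i$ when $U\leq q_i$. A word which refutes $R_1$
then refutes all the rivals, so $1-l_k=p_1^k$. This gives $N_\Delta^-$.

Let $N_\Delta^-\leq k<N_\Delta^+$. Mix the nested law, with weight
$\theta$, and a law attaining $N_\Delta^+$, with weight $1-\theta$. By
continuity $l_k=1-\Delta$ for some $\theta>0$. For this mixture
$l_k-l_{k-1}\geq\theta q_1(1-l_{k-1})>0$, so $N_\Delta=k$.
\end{proof}

\subsection{The cost of correlations}
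The next lemma is our main tool.

\begin{lemma}\label{key}
For every joint law, every $k\geq1$ and every $S\subseteq\{1,\dots,n\}$,
\begin{equation}\label{keyeq}
l_k\geq l_k(S)\prod_{j\notin S}(1-p_j^k)
-k\sum_{\substack{i<j\\ \{i,j\}\not\subseteq S}}u_iu_j.
\end{equation}
In particular, $l_k\geq l_k^\ind-k\sum_{i<j}u_iu_j$.
\end{lemma}
\begin{proof}
It suffices to show that for every $S$ and every $j\notin S$,
\begin{equation}\label{onestep}
l_k(S\cup\{j\})\geq(1-p_j^k)\,l_k(S)-ku_j\sum_{i\in S}u_i.
\end{equation}
Indeed, the factors $1-p_j^k$ lie in $[0,1]$, so Eq.~(\ref{keyeq}) follows
by adding the missing indices one at a time. The last assertion is the
case $S=\emptyset$.

Let $w_1,\dots,w_k$ be the words. Independently of them, draw independent
words $v_1,\dots,v_k$, each conditioned to fit $R_j$. Put $w'_t=w_t$ if
$w_t$ fits $R_j$, and $w'_t=v_t$ otherwise. The sequence $w'$ has the law
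of $w$ conditioned on the survival of $R_j$. Hence
\begin{equation}\label{cond}
l_k(S)-l_k(S\cup\{j\})=p_j^k\Pr(w'\text{ refutes all of }S).
\end{equation}
Suppose that $w'$ refutes all of $S$ and $w$ does not. Then there are
$i\in S$ and $t\leq k$ for which three things happen: every $w_s$ with
$s\neq t$ fits $R_i$; the word $w_t$ refutes $R_j$; and the word $v_t$
refutes $R_i$. These events are independent. Their probabilities are
$p_i^{k-1}$, $q_j$, and at most $q_i/p_j$. Therefore
$$\Pr(w'\text{ refutes all of }S)\leq
l_k(S)+\frac{kq_j}{p_j}\sum_{i\in S}u_i.$$
Substituting into Eq.~(\ref{cond}) gives Eq.~(\ref{onestep}).
\end{proof}

The error in Lemma \ref{key} is quadratic in the $u_i$, while the gain
from one more word is linear in them. This leads to the following bound.

\begin{theorem}\label{universal}
Let $K=N_\Delta^\ind$ and $\mathcal E=\sum_ih(p_i^K)$. Then
$$N_\Delta^+\leq K+\left\lceil\frac{\mathcal E}{2(1-\Delta)}\right\rceil,
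\qquad\text{and}\qquad \mathcal E\leq1+\lambda\log n.$$
\end{theorem}
\begin{proof}
Let $s=\lceil\mathcal E/(2(1-\Delta))\rceil\geq1$, $k=K+s$, and
$W=\sum_iu_i$. Since $p_i^K-p_i^k=q_i(p_i^K+\dots+p_i^{k-1})\geq su_i$,
$$l_k^\ind=l_K^\ind\prod_i\left(1+\frac{p_i^K-p_i^k}{1-p_i^K}\right)
\geq(1-\Delta)(1+sW).$$
Since $q_i\leq\min(1,r_i)$, we also have
\begin{equation}\label{kuh}
ku_i\leq\bigl(1+(k-1)r_i\bigr)p_i^{k-1}=h(p_i^{k-1}).
\end{equation}
The function $h$ increases on $[0,1]$ and $k-1\geq K$, so
$kW\leq\mathcal E\leq2(1-\Delta)s$. By Lemma \ref{key}, every joint law
satisfies
$$l_k\geq(1-\Delta)(1+sW)-\tfrac12kW^2\geq1-\Delta.$$
This is the first assertion. For the second, note that
\begin{equation}\label{Lam}
\Lambda:=\sum_ip_i^K\leq-\log l_K^\ind\leq\lambda.
\end{equation}
As $h$ is concave and at most $1$ on $(0,\infty)$, we get
$\mathcal E\leq nh(\Lambda/n)=h(\Lambda)+\Lambda\log n\leq1+\lambda\log n$.
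\end{proof}

\subsection{Exclusive concepts}
Call a joint law \emph{exclusive on $S$} if no word refutes two concepts
of $S$. Such laws exist whenever $\sum_{i\in S}q_i\leq1$. The next proof
uses Lindeberg's replacement method. The extremal role of mutual
exclusivity is known in other settings \cite{dd}.

\begin{lemma}\label{swap}
For two joint laws with the same overlaps, the second marked by primes,
$$l_k(S)-l'_k(S)\leq k\sum_{\substack{i<j\\ i,j\in S}}
q_{ij}\max(p_{ij},p'_{ij})^{k-1}.$$
In particular, a law which is exclusive on $S$ minimizes $l_k(S)$.
\end{lemma}
\begin{proof}
Change the law of the $k$ words from the second to the first, one word at
a time. At a given step, condition on the other $k-1$ words, and let
$V\subseteq S$ be the set of indices surviving them. The conditional
probability of success is the probability that the remaining word refutes
all of $V$. If $|V|\leq1$, it is the same for both laws. Otherwise it
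increases by at most the sum of $q_{ij}$ over the pairs in $V$. A given
pair lies in $V$ with probability at most $\max(p_{ij},p'_{ij})^{k-1}$.
Now sum over the $k$ steps.
\end{proof}

\begin{lemma}\label{expand}
Fix $S=\{1,\dots,m\}$. Let $k\to\infty$, with the overlaps varying so that
$kq_i\to y_i\in(0,\infty)$ for $i\in S$. For laws exclusive on $S$,
$$l_k(S)=\prod_{i\in S}(1-p_i^k)
\left(1-\frac{\sum_{i<j\leq m}g(y_i)g(y_j)+o(1)}k\right).$$
\end{lemma}
\begin{proof}
By inclusion-exclusion,
$l_k(S)=\sum_{I\subseteq S}(-1)^{|I|}(1-\sum_{i\in I}q_i)^k$. Let $e_I$ be
the sum of $q_iq_j$ over the pairs in $I$. Then
$1-\sum_{i\in I}q_i=(1-e_I+O(k^{-3}))\prod_{i\in I}p_i$, and the $k$-th
power of this is $(1-ke_I+O(k^{-2}))\prod_{i\in I}p_i^k$. Summing over $I$
gives
$$l_k(S)=\prod_{i\in S}(1-p_i^k)\left(1-k\sum_{i<j\leq m}
\frac{q_ip_i^k}{1-p_i^k}\cdot\frac{q_jp_j^k}{1-p_j^k}\right)+O(k^{-2}).$$
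The product has a positive limit, and $kq_ip_i^k/(1-p_i^k)\to g(y_i)$.
\end{proof}

\begin{theorem}\label{sharp}
For every $n\geq2$ and $0<\Delta<1$ there are overlaps and a joint law
with
$$N_\Delta-N_\Delta^\ind\geq
\max\left(1,\ \frac{n-1}{2n}\,\lambda\log\frac n\lambda\right).$$
\end{theorem}
\begin{proof}
Define $y>0$ by $1-e^{-y}=e^{-\lambda/n}$, and put $D=(n-1)g(y)/2>0$. For
a large integer $K$, take every $p_i$ equal to $e^{-y/K}$, so that
$l_K^\ind=1-\Delta$ and $N_\Delta^\ind=K$. Take the law which is exclusive
on all $n$ concepts. Let $s=\lceil D\rceil-1$ and $k=K+s$. By
Eq.~(\ref{deriv}) and Lemma \ref{expand}, as $K\to\infty$,
$$l_k=(1-\Delta)\left(1+\frac{ng(y)(s-D)+o(1)}k\right).$$
This is eventually less than $1-\Delta$, and then
$N_\Delta\geq K+\lceil D\rceil$. Finally, $y\geq\log(n/\lambda)$ and
$1/(e^y-1)=e^{\lambda/n}-1\geq\lambda/n$.
\end{proof}

\begin{remark}
By Theorems \ref{universal} and \ref{sharp}, the largest possible delay
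has order $1+\Delta\log n$, uniformly for $n\geq2$ and $\Delta\leq1/2$.
For fixed $\Delta$ and $n\to\infty$, the ratio of our two bounds tends to
$1/(1-\Delta)$. We do not know whether this factor can be removed.
\end{remark}

\subsection{Random overlaps}\label{random}
From now on the overlaps are an ordered independent sample. We realize all
sample sizes on one probability space by the classical representation of
uniform order statistics (\cite[Chapter III]{feller}; compare its use in
\cite{lwz}). Let $X_1<X_2<\cdots$ be the partial sums of independent
exponential variables of mean $1$, let $Q(v)=\inf\{x:H(x)\geq v\}$, and
set
\begin{equation}\label{coupling}
q_j=Q(X_j/X_{n+1}),\qquad1\leq j\leq n.
\end{equation}
For each $n$ this vector has the required distribution. We work on the
almost sure event that $X_j/j\to1$. Almost sure convergence or boundedness
in this realization gives convergence in distribution or boundedness in
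probability in the original model.

If $H$ is doubling, then iteration gives constants $C\geq1$ and $d>0$ with
\begin{equation}\label{power}
H(zx)\leq Cz^dH(x)\qquad(x>0,\ z\geq1).
\end{equation}

\begin{lemma}\label{spread}
Assume Eq.~(\ref{power}), and put
$\rho_j=\max\{1,(X_j/(CX_1))^{1/d}\}$. Then $r_j\geq\rho_jr_1$ for all $n$
and all $j\leq n$. The $\rho_j$ do not depend on $n$, and $\rho_j/j^{1/d}$
has a positive limit.
\end{lemma}
\begin{proof}
Only the inequality needs proof, and we may assume that $\rho_j>1$. If
$0<x<q_1$, then $H(x)<X_1/X_{n+1}$. By Eq.~(\ref{power}),
$H(\rho_jx)<X_j/X_{n+1}$, so $\rho_jx\leq q_j$. Hence
$q_j\geq\rho_jq_1$. Since $-\log(1-q)/q$ is increasing,
$r_j/r_1\geq q_j/q_1$.
\end{proof}

\begin{theorem}\label{doubling}
Let $H$ be doubling. There are finite random variables $A_\Delta$ and
$B_\Delta$ such that, for all $n$ and all $0<\delta\leq\Delta$,
$$N_\delta^+\leq N_\delta^\ind+\lceil A_\Delta\rceil,\qquad
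\frac{|\log\delta|}{r_1}\leq N_\delta^-\leq N_\delta^+\leq
\frac{|\log\delta|+\log B_\Delta}{r_1}+1.$$
In particular, $N_\Delta^+/N_\Delta^-\leq2+\log B_\Delta/|\log\Delta|$.
Also, $A_\Delta\to0$ almost surely as $\Delta\to0$.

If $H$ is not doubling, then $N_\Delta^\ind/N_\Delta^-\to\infty$ in
probability along a subsequence of the sample sizes.
\end{theorem}
\begin{proof}
Put
$$A_\Delta=\frac1{2(1-\Delta)}\sum_{j\geq1}h(\Delta^{\rho_j}),\qquad
B_\Delta=\sum_{j\geq1}\Delta^{\rho_j-1}.$$
Both series converge by Lemma \ref{spread}, and $A_\Delta\to0$ by
dominated convergence. For $K=N_\delta^\ind$ we have $p_1^K\leq\delta$, so
$p_j^K\leq\Delta^{\rho_j}$, and Theorem \ref{universal} gives the first
bound. If $p_1^k\leq\delta/B_\Delta$, then $p_1^k\leq\Delta$ because
$B_\Delta\geq1$, and so
$$\sum_jp_j^k\leq\sum_j(p_1^k)^{\rho_j}\leq p_1^kB_\Delta\leq\delta.$$
Lemma \ref{easy} now gives the remaining bounds.

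Suppose that $H$ is not doubling. If $H(x)=0$ for some $x>0$, then
$N_\Delta^-$ is bounded. On the other hand $\sum_ip_i^k\to\infty$ in
probability for each fixed $k$, so $N_\Delta^\ind\to\infty$ in probability
by Eq.~(\ref{Lam}).

Otherwise there is a sequence $x\to0$ along which $H(2x)/H(x)\to\infty$.
Take $n=\lceil(H(x)H(2x))^{-1/2}\rceil$, so that $nH(x)\to0$ and
$nH(2x)\to\infty$. With probability tending to $1$ we have $q_1>x$, and
then $N_\Delta^-\leq|\log\Delta|/x+1$. The number $M$ of indices with
$q_i\leq2x$ tends to infinity in probability. For $x\leq1/4$ these indices
have $p_i\geq e^{-4x}$, so Eq.~(\ref{Lam}) gives
$N_\Delta^\ind\geq\log(M/\lambda)/(4x)$.
\end{proof}

Thus, for doubling $H$, the probability that
$N_\delta^+\leq N_\delta^\ind+1$ for all $\delta\leq\Delta$ tends to $1$
as $\Delta\to0$, uniformly in $n$.

\section{Independent concepts}\label{indep}
For the rest of the paper, $H$ is regularly varying at $0$ with index
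$\alpha>0$. We need two standard facts. First, $Q$ is regularly varying at
$0$ with index $1/\alpha$ \cite[Theorem 1.5.12]{bgt}. Second, for each
$d>\alpha$ there is an $x_0>0$ such that $H(zx)\leq2z^dH(x)$ whenever
$0<x\leq zx\leq x_0$ (Potter's bound, \cite[Theorem 1.5.6]{bgt}).

By the second fact, Eq.~(\ref{power}) holds for every $d>\alpha$, with
$C=2/H(x_0)$. By the first fact, the monotonicity of $Q$, and
Eq.~(\ref{coupling}),
\begin{equation}\label{points}
b_nq_j\to\xi_j:=X_j^{1/\alpha}\quad\text{and}\quad b_nr_j\to\xi_j
\qquad\text{for each fixed }j.
\end{equation}
The $\xi_j$ form the Poisson process of Theorem \ref{main}. Since
$\xi_j\sim j^{1/\alpha}$, the function
$$L(s)=\prod_{j\geq1}(1-e^{-s\xi_j})$$
is continuous and increases strictly from $0$ to $1$ on $(0,\infty)$. So
$\tau_\Delta=L^{-1}(1-\Delta)$ is well defined.

\begin{lemma}\label{dom}
Let $k=k(n)$ be real, with $k/b_n\to s\in(0,\infty)$, and put
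$\omega_j=2\exp(-s\xi_1\rho_j/4)$. Then $\sum_jj\omega_j<\infty$, and for
all large $n$,
$$\max\{p_j^k,\ ku_j,\ g(kr_j)\}\leq\omega_j\qquad(1\leq j\leq n).$$
Consequently $l_k^\ind\to L(s)$ and $\sum_jg(kr_j)\to\sum_jg(s\xi_j)$.
\end{lemma}
\begin{proof}
The series converges by Lemma \ref{spread}. For large $n$ we have
$(k-1)r_1\geq s\xi_1/2$, so $p_j^{k-1}\leq\exp(-s\xi_1\rho_j/2)$. Now use
Eq.~(\ref{kuh}) and the elementary inequalities $h(a)\leq2\sqrt a$ and
$g(y)\leq e^{-y/2}$. The limits follow from Eq.~(\ref{points}) by
dominated convergence.
\end{proof}

\begin{theorem}\label{limit}
Almost surely, for every $0<\Delta<1$,
$$\frac{N_\Delta^-}{b_n}\to\frac{|\log\Delta|}{\xi_1},\qquad
\frac{t_\Delta}{b_n},\ \frac{N_\Delta^\ind}{b_n},\
\frac{N_\Delta^+}{b_n}\to\tau_\Delta.$$
For $\Delta\leq1/2$ we have
$0\leq\xi_1\tau_\Delta-|\log\Delta|\leq\log B_{1/2}$.
\end{theorem}
\begin{proof}
The first limit follows from Lemma \ref{easy} and Eq.~(\ref{points}). If
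$0<s<\tau_\Delta<s'$, then Lemma \ref{dom} gives
$l^\ind_{sb_n}<1-\Delta<l^\ind_{s'b_n}$ for large $n$. Hence
$t_\Delta/b_n\to\tau_\Delta$. The rest follows from Theorem
\ref{doubling}, since $b_n\to\infty$.
\end{proof}

\begin{corollary}
The expected time $T$ for independent concepts, and the supremum of $T$
over all joint laws, are both almost surely asymptotic to
$b_n\int_0^\infty(1-L(s))\,ds$.
\end{corollary}
\begin{proof}
A mean is the integral of the quantile function, so
$T=\int_0^1N_\delta\,d\delta$ and
$\int_0^\infty(1-L(s))\,ds=\int_0^1\tau_\delta\,d\delta$. We may integrate
the limits in Theorem \ref{limit} by dominated convergence, because
$N_\delta^+\leq N_{\delta/2}^+\leq1+(|\log\delta|+\log(2B_{1/2}))/r_1$.
\end{proof}

\begin{remark}\label{correction}
The variable $\tau_\Delta$ is unbounded, since
$\tau_\Delta\geq|\log\Delta|/\xi_1$. It is also smaller than any given
$s>0$ with positive probability. Indeed, conditionally on $\xi_1>R$, the
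mean of $\sum_je^{-s\xi_j}\geq1-L(s)$ is
$\int_R^\infty e^{-sx}\alpha x^{\alpha-1}dx$, which is less than $\Delta$
for large $R$. So the constants in the first two items of Theorem
\ref{prev} do not exist. Furthermore, $\tau_\Delta$ grows like
$|\log\Delta|$ as $\Delta\to0$, also when $\beta=0$. A corrected statement
is Theorem \ref{final}.
\end{remark}

\section{Correlated concepts}\label{corr}
Fix $\Delta$, and put
$$\gamma_j=g(\tau_\Delta\xi_j),\qquad G_1=\sum_j\gamma_j,\qquad
G_2=\sum_{i<j}\gamma_i\gamma_j.$$
By Lemma \ref{dom}, $G_1$ and $G_2$ are positive and finite, and
$D_n\to G_2/G_1$ almost surely. If $k-t_\Delta$ stays bounded, then
Eq.~(\ref{deriv}), the mean value theorem and Lemma \ref{dom} give
\begin{equation}\label{slope}
l_k^\ind=(1-\Delta)\left(1+\frac{(k-t_\Delta)G_1+o(1)}k\right).
\end{equation}

\subsection{The slowest joint law}
It need not be possible to make all $n$ concepts exclusive. We show that
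it is nearly optimal to make the first few exclusive and leave the others
independent.

\begin{theorem}\label{second}
Almost surely, for every $\epsilon>0$ and all large $n$,
$$\lceil t_\Delta+D_n-\epsilon\rceil\leq N_\Delta^+\leq
\lceil t_\Delta+D_n+\epsilon\rceil.$$
\end{theorem}
\begin{proof}
Let $k=k(n)$ be integers with $k-t_\Delta$ bounded, and let $l_k^{\min}$
be the minimum of $l_k$ over all joint laws. Fix $S=\{1,\dots,m\}$. For
large $n$ we have $q_1+\dots+q_m\leq1$. There is then a law which is
exclusive on $S$, and in which the other concepts are independent of each
other and of those in $S$. Let $l_k^{(m)}$ be its probability of success.
By Lemma \ref{expand} and Eq.~(\ref{slope}),
$$l_k^{(m)}=(1-\Delta)\left(1+
\frac{(k-t_\Delta)G_1-\sum_{i<j\leq m}\gamma_i\gamma_j+o(1)}k\right).$$
For an arbitrary law, the first term on the right of Eq.~(\ref{keyeq}) is
at least $l_k^{(m)}$, by Lemma \ref{swap}. Bounding the second term by
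Lemma \ref{dom}, we get
$$0\leq k\left(l_k^{(m)}-l_k^{\min}\right)\leq
\Bigl(\sum_{i\geq1}\omega_i\Bigr)\Bigl(\sum_{j>m}\omega_j\Bigr).$$
The right side does not depend on $n$ and tends to $0$ as $m\to\infty$.
Letting first $n$ and then $m$ tend to infinity, we conclude that
$$l_k^{\min}=(1-\Delta)
\left(1+\frac{(k-t_\Delta-D_n)G_1+o(1)}k\right).$$
For $k=\lceil t_\Delta+D_n+\epsilon\rceil$ this eventually exceeds
$1-\Delta$. For $k=\lceil t_\Delta+D_n-\epsilon\rceil-1$ it is eventually
less than $1-\Delta$. Since $N_\Delta^+\leq k$ exactly when
$l_k^{\min}\geq1-\Delta$, the theorem follows.
\end{proof}

\subsection{Which correlations matter}
Whether a joint law is appreciably faster than the independent one can be
decided by looking at pairs of concepts.

\begin{theorem}\label{pairs}
Choose a joint law for each $n$. Then $N_\Delta/N_\Delta^\ind\to1$ in
probability if and only if $b_nq_{ij}\to0$ in probability for each fixed
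$i<j$. If $p_{ij}\leq p_ip_j$ for all $i<j$, and in particular if the
concepts are pairwise independent, then $|N_\Delta-N_\Delta^\ind|$ is
bounded in probability.
\end{theorem}
\begin{proof}
Convergence in probability can be tested by almost sure convergence along
subsequences, and there are countably many pairs. So it is enough to prove
the equivalence for ordinary limits, at a fixed sample point and along an
arbitrary subsequence.

Suppose that $b_nq_{ij}\to0$ for all $i<j$. Let $0<s<\tau_\Delta$ and
$k=\lfloor sb_n\rfloor$. By Lemma \ref{swap},
\begin{equation}\label{upper}
l_k\leq l_k^\ind+\sum_{i<j}kq_{ij}\max(p_{ij},p_ip_j)^{k-1}.
\end{equation}
Each term of the sum tends to $0$ and is at most $ku_j\leq\omega_j$. As
$\sum_jj\omega_j<\infty$, the sum tends to $0$. Thus
$\limsup l_k\leq L(s)<1-\Delta$, and so
$\liminf N_\Delta/b_n\geq\tau_\Delta$. Since $N_\Delta\leq N_\Delta^+$,
Theorem \ref{limit} gives $N_\Delta/N_\Delta^\ind\to1$.

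Suppose instead that $b_nq_{ij}\not\to0$ for some pair. Since
$q_{ij}\leq q_i$, we may pass to a subsequence along which
$b_nq_{ij}\to\eta\in(0,\infty)$. For $s>0$ and $k=\lfloor sb_n\rfloor$,
the probability $l_k(\{i,j\})=1-p_i^k-p_j^k+p_{ij}^k$ tends to
$$(1-e^{-s\xi_i})(1-e^{-s\xi_j})+e^{-s(\xi_i+\xi_j)}(e^{s\eta}-1).$$
Apply Lemma \ref{key} with $S=\{i,j\}$. Its error term is $O(1/k)$ by
Lemma \ref{dom}, so
$$\liminf l_k\geq L(s)\left(1+
\frac{e^{s\eta}-1}{(e^{s\xi_i}-1)(e^{s\xi_j}-1)}\right).$$
The right side exceeds $1-\Delta$ at $s=\tau_\Delta$, and therefore at
some $s<\tau_\Delta$. Hence $\limsup N_\Delta/N_\Delta^\ind<1$ along this
subsequence.

Finally, $p_{ij}\leq p_ip_j$ is equivalent to $q_{ij}\leq q_iq_j$. Assume
this for all pairs, and take $k=N_\Delta^\ind-z$, where the integer $z$
does not depend on $n$. By Eqs.~(\ref{slope}) and (\ref{upper}), and Lemma
\ref{dom} with $s=\tau_\Delta$,
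$$k\bigl(l_k-(1-\Delta)\bigr)\leq
-(1-\Delta)(z-1)G_1+\tfrac12\Bigl(\sum_j\omega_j\Bigr)^2+o(1).$$
If $z$ is large enough, depending on the sample point, this is eventually
negative. So $N_\Delta^\ind-N_\Delta$ is almost surely bounded above.
Theorem \ref{doubling} bounds it below.
\end{proof}

\section{The comparison revisited}\label{compare}
Theorem \ref{main} is now proved. Its first item is Lemma \ref{easy} with
Theorems \ref{universal} and \ref{sharp} (the example is trivial for
$n=1$). The second is Theorem \ref{doubling}, the third is Theorems
\ref{limit} and \ref{second}, and the fourth is Theorem \ref{pairs}. For
the densities of \cite{batch}, the three cases of Theorem \ref{prev} are
replaced by one statement.

\begin{theorem}\label{final}
Suppose that $f(1-x)\sim cx^\beta$ as $x\to0$, where $c>0$ and
$\alpha=\beta+1>0$. Then $N_\Delta^\ind/n^{1/\alpha}$ and
$N_\Delta^+/n^{1/\alpha}$ converge in distribution to
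$(c/\alpha)^{1/\alpha}\tau_\Delta$. Moreover, the probability that
$$\frac1x<\frac{N_\Delta}{|\log\Delta|\,n^{1/\alpha}}<x
\quad\text{for all $\Delta\leq1/2$ and all joint laws}$$
tends to $1$ as $x\to\infty$, uniformly in $n$.
\end{theorem}
\begin{proof}
Here $H(x)\sim cx^\alpha/\alpha$, so $b_n\sim(cn/\alpha)^{1/\alpha}$.
Apply Theorem \ref{limit} for the first assertion. For the second, apply
Theorem \ref{doubling} with $B_{1/2}$, noting that $n^{1/\alpha}r_1$ has a
positive finite limit almost surely.
\end{proof}

We turn to the other algorithms. The student with full memory tries the
concepts in a uniformly random order, and spends a geometric number of
fresh words on each rival that precedes $R_0$. Let $V_0,V_1,\dots$ be
uniform on $[0,1]$ and $E_1,E_2,\dots$ exponential of mean $1$, all
independent of each other and of the overlaps. For every joint law, his
learning time is distributed as
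$$Z_n=\sum_{j\leq n}\mathbf 1_{\{V_j<V_0\}}\lceil E_j/r_j\rceil.
\qquad\text{Put also}\quad
Z=\sum_{j\geq1}\mathbf 1_{\{V_j<V_0\}}E_j/\xi_j.$$
We write $\Pr$ for probability with respect to the $V_j$ and $E_j$ only.
Let $N_\Delta^\full$ and $\sigma_\Delta$ be the $(1-\Delta)$-quantiles of
$Z_n$ and $Z$ under $\Pr$.

\begin{theorem}\label{full}
Let $H$ be regularly varying at $0$ with index $\alpha>0$.
\begin{itemize}
\item If $\alpha\geq1$, then $N_\Delta^\full/N_\Delta^+\to\infty$ in
probability.
\item If $\alpha<1$, then $N_\Delta^\full/N_\Delta^\ind$ and
$N_\Delta^\full/N_\Delta^+$ converge in distribution to
$\sigma_\Delta/\tau_\Delta$. For each $\Delta$, both
$\sigma_\Delta<\tau_\Delta$ and $\sigma_\Delta>\tau_\Delta$ have positive
probability. As $\Delta\to0$, $\sigma_\Delta/\tau_\Delta\to1$ almost
surely.
\end{itemize}
\end{theorem}
\begin{proof}
By Eq.~(\ref{points}), $\liminf Z_n/b_n\geq Z$. If $\alpha\geq1$, then
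$\sum_j1/\xi_j=\infty$, so $Z=\infty$ almost surely (condition on $V_0$
and use the three series theorem). With Theorem \ref{limit} this gives the
first item.

Let $\alpha<1$, and take $d\in(\alpha,1)$ in Lemma \ref{spread}. Then
$\sum_jE_j/\rho_j<\infty$ almost surely. Rounding up contributes at most
$n=o(b_n)$ to $Z_n$. So $Z_n/b_n\to Z<\infty$ by dominated convergence.
Given $V_0=v$, the terms of $Z$ with $j\geq2$ have total mean
$v\sum_{j\geq2}1/\xi_j$. The first term is independent of them and charges
every interval in $(0,\infty)$. Taking $v$ small, we see that $Z$ charges
every such interval. Hence the quantiles converge:
$N_\Delta^\full/b_n\to\sigma_\Delta$.

We have $\Pr(Z>s)\geq\frac12e^{-s\xi_1}$. For $0<\theta<\xi_1$, the mean
of $e^{\theta Z}$ is at most $\prod_j(1-\theta/\xi_j)^{-1}<\infty$. Thus
$\sigma_\Delta\sim|\log\Delta|/\xi_1$ as $\Delta\to0$. The same holds for
$\tau_\Delta$, by Theorem \ref{limit}.

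Next we show that full memory can win. Put $s_0=|\log\Delta|/\xi_1$. Then
$L(s_0)<1-\Delta$, so $s_0<\tau_\Delta$. Put
$\epsilon=\min(|\log\Delta|,1/2)$ and $Y=\xi_1\sum_{j\geq2}1/\xi_j$.
Separating the first term of $Z$ and applying Markov's inequality to the
others gives
$$\Pr(Z>s_0)\leq\tfrac12e^\epsilon\Delta+Y/\epsilon.$$
For small $Y$ this is less than $\Delta$, and then
$\sigma_\Delta\leq s_0$. Now
$Y\leq X_1^{1/\alpha}\sum_{j\geq2}(X_j-X_1)^{-1/\alpha}$, and the last sum
is finite and independent of $X_1$. So $Y$ is as small as we please with
positive probability.

Finally we show that the batch learner can win. For large $m$, it has
positive probability that no $\xi_j$ lies in $(0,1)$, exactly $m$ lie in
$[1,2]$, and $\sum_{\xi_j>2}e^{-\xi_j}\leq m$; the three conditions are
independent. On this event $1-L(s)\leq2me^{1-s}$ for $s\geq1$, so
$\tau_\Delta\leq1+\log(2m/\Delta)$. On the same event
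$$Z\geq\tfrac12\sum_{j\leq m}\mathbf 1_{\{V_j<V_0\}}E_j.$$
The right side does not involve the $\xi_j$, and is asymptotic to $mV_0/2$
by the law of large numbers. Hence
$\sigma_\Delta\geq m(1-\Delta)/4>\tau_\Delta$ if $m$ is large enough.
\end{proof}

Deleting the repeated guesses of a memoryless student produces a student
with full memory, so the memoryless student is never the faster of the
two. For $\beta\geq0$, therefore, the batch learner beats both by an
unbounded factor, whatever the correlations. For $\beta<0$, it is
concluded in \cite{batch} that batch learning is worse than learning with
full memory. Theorem \ref{full} shows that at any fixed confidence either
one may win, depending on the overlaps, and that the limiting ratio of
their learning times tends to $1$ as $\Delta\to0$.

\end{document}
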